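# ExpectHill estimation beyond finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expectHill estimators of a tail index $\gamma$ combine the Hill estimator with its analogue built on sample expectiles. They are known to be asymptotically normal when $\gamma<1/2$ and the left tail is square integrable. We embed them in a family that uses two expectile levels and explicit random weights. We work with independent, identically distributed data having an integrable left tail, under the usual second-order and bias conditions. The two-level estimators are asymptotically normal at the standard rate for all $0<\gamma<1$, jointly with an intermediate sample quantile and a corrected sample expectile. For $\gamma<1/2$ and a given intermediate level, the family attains an asymptotic variance strictly below that of every original expectHill estimator. After studentization, the normal limit holds for every $\gamma>0$, provided the bias is negligible and, when $\gamma\ge1$, the intermediate level is within $O(n^{-1/2})$ of one. We also determine what nonrandom weights can achieve. For $1/2\le\gamma<1$, some nontrivial combination of $J$ levels has a Gaussian limit at the standard rate if and only if $\gamma<1-1/(2J)$, and its weights must then depend on $\gamma$.

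**JEL Classifications:** C13, C14.

**Keywords:** Asymmetric least squares, Expected shortfall, Expectile, Heavy tails, Infinite variance, Stable law, Tail index.

## 1 Introduction

Expectiles are the least squares counterparts of quantiles, introduced by Newey and Powell [15]. Their use in risk management rests on the fact that they are both coherent (Bellini *et al.* [1]) and elicitable (Ziegel [20]). Given losses $Y_1,\dots,Y_n$, the sample expectile of level $\tau\in(0,1)$ is

$$\widetilde\xi_\tau=\arg\min_{u\in\mathbb R}\sum_{i=1}^n|\tau-\mathbb 1(Y_i\le u)|\,(Y_i-u)^2. \tag{1}$$

For heavy-tailed losses, estimating risk beyond the range of the data requires an estimate of the tail index $\gamma$. This is computed at an intermediate level $\tau_n\to1$, for which $k=n(1-\tau_n)\to\infty$.

Daouia, Girard and Stupfler [5] replaced the order statistics in the estimator $\widehat\gamma_{\tau_n}$ of Hill [11] by sample expectiles, obtaining an estimator $\widetilde\gamma_{\tau_n}$. They called the combinations $\alpha\widehat\gamma_{\tau_n}+(1-\alpha)\widetilde\gamma_{\tau_n}$ *expectHill* estimators. Their main result, Theorem 3 in the working paper whose numbering we follow, is the joint asymptotic normality at rate $\sqrt k$ of an expectHill estimator, a sample quantile and a sample expectile. It assumes $\gamma<1/2$ and a finite second moment in the left tail.

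To our knowledge, the restriction $\gamma<1/2$ is shared by all later Gaussian limit theorems for tail index estimators built on sample expectiles. These include the proportionality estimator of Davison *et al.* [6] and Girard *et al.* [9], and the conditional estimator of Xiong and Peng [19]. Heavier tails are handled by returning to quantiles (see Corollary 3.4 in [6]) or by using $L^p$-quantiles with $p<2$ (Stupfler and Usseglio-Carleve [18]). The obstacle already appears at a fixed level, where Holzmann and Klar [12] obtain stable limits for sample expectiles under infinite variance.

We show that the restriction can be removed while still working with expectiles. The tool is an exact identity, given in Section 2. It implies that a particular contrast of $\widetilde\gamma$ at two levels is, up to small remainders, an average of Hill estimators over the thresholds between two sample expectiles. The largest observations then act essentially through their logarithms and through the position of these thresholds. Averaging Hill estimators is an idea of Resnick and Stărică [17], related to the kernel estimators of Csörgő *et al.* [2]. Combining two levels is a familiar way of cancelling a deterministic bias (Gomes *et al.* [10]). Here the combination cancels a random term of infinite variance, together with all its powers.

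Section 3 contains the main results. Theorem 1 extends the joint limit theorem of [5] to the two-level family and to the whole range $0<\gamma<1$, with only a first moment in the left tail. The theorem of [5] is a boundary case of it, and Corollary 1 shows that the family also improves on its variances. Theorem 2 gives one studentized statistic that is asymptotically standard normal for every $\gamma>0$, when the bias is negligible and, for $\gamma\ge1$, $k=O(\sqrt n)$. This includes distributions that have no population expectiles. Theorem 3 finds the limit laws of combinations with nonrandom weights for $1/2\le\gamma<1$. It shows that $1/2$ is the first of a sequence of sharp thresholds $1/2,\,3/4,\,5/6,\dots$

Section 4 applies Theorem 1 to extreme expectiles and Expected Shortfall. The proofs are in the Supplementary Material that follows it.

## 2 Statistical model and basic tools

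Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with order statistics $Y_{1,n}\le\dots\le Y_{n,n}$ and sample mean $\overline Y_n$. Write $\overline F$ for the survival function of $Y$, $q_\tau$ for its left-continuous quantile function, $U(t)=q_{1-1/t}$, and $Y_-=\min(Y,0)$. When $Y$ is integrable, its expectile $\xi_\tau$ is the solution of $\mathbb E(Y-\xi)_+=(1-\tau)\mathbb E|Y-\xi|$. We do not assume that $\overline F$ is continuous. The right tail satisfies the standard second-order condition:

$\mathcal C_2(\gamma,\rho,A)$ There are $\gamma>0$, $\rho\le0$ and a measurable function $A$, eventually of constant sign and vanishing at infinity, such that

$$\lim_{t\to\infty}\frac1{A(t)}\left[\frac{U(tz)}{U(t)}-z^\gamma\right]=z^\gamma\,\frac{z^\rho-1}\rho\quad\text{for all }z>0.$$

The last fraction means $\log z$ if $\rho=0$. We use two published consequences. Part (i) below is from de Haan and Ferreira [7, Theorems 2.3.9 and B.2.18], and part (ii) is Proposition 1(i) of Daouia *et al.* [4].

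**Proposition 1** ([4, 7])**.** *Assume $\mathcal C_2(\gamma,\rho,A)$.*

*(i) The function $|A|$ is regularly varying with index $\rho$. For all $\delta,z_0>0$, uniformly in $z\ge z_0$ as $t\to\infty$,*

$$\frac{U(tz)}{U(t)}=z^\gamma\left\{1+A(t)\left[\frac{z^\rho-1}{\rho}+o(1+z^{\rho+\delta})\right]\right\}, \tag{2}$$

$$\frac{\overline F(tz^\gamma)}{\overline F(t)}=z^{-1}\left\{1+A(1/\overline F(t))\left[\frac{z^\rho-1}{\gamma\rho}+o(z^{\delta})\right]\right\}. \tag{3}$$

*(ii) If $\gamma<1$ and $\mathbb E|Y_-|<\infty$, put $\mu=\mathbb E(Y)$ and $\kappa=\gamma^{-1}-1$. As $\tau\to1$,*

$$\frac{\kappa^\gamma\xi_\tau}{q_\tau}=1+\frac{\gamma\kappa^\gamma\mu+o(1)}{q_\tau}+\left(\frac{\kappa^{-\rho}}{1-\gamma-\rho}+\frac{\kappa^{-\rho}-1}{\rho}+o(1)\right)A\big((1-\tau)^{-1}\big). \tag{4}$$

Throughout, $k=n(1-\tau_n)\to\infty$, $k/n\to0$ and $q=q_{\tau_n}$. Our main assumption is that of [5], with both of its finite variance requirements removed:

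$\mathcal B$ Condition $\mathcal C_2(\gamma,\rho,A)$ holds with $0<\gamma<1$, and $\mathbb E|Y_-|<\infty$. Moreover $\sqrt kA(n/k)\to\lambda_1\in\mathbb R$ and $\sqrt k/q\to\lambda_2\in\mathbb R$.

Set $\widetilde\xi_1=Y_{n,n}$. For a level $\tau$, let $j=\lfloor n(1-\tau)\rfloor$ and $\widehat q_\tau=Y_{n-j,n}$. The Hill estimator and its expectile analogue from [5] are

$$\widehat\gamma_\tau=\frac1j\sum_{i=1}^j\log\frac{Y_{n-i+1,n}}{Y_{n-j,n}},\qquad \widetilde\gamma_\tau=\frac1j\sum_{i=1}^j\log\frac{\widetilde\xi_{1-(i-1)/n}}{\widetilde\xi_{1-j/n}}.$$

For $0<t\le1$ we abbreviate

$$x_t=\widetilde\xi_{1-tk/n},\qquad g_t=\widetilde\gamma_{1-tk/n},\qquad \check g_t=\frac1t\int_0^t\log\frac{x_s}{x_t}\,ds.$$

Thus $\check g_t$ is the integral version of $g_t$. Under the assumptions of each theorem, the estimators it concerns are well defined with probability tending to one. Their values on the complementary event are irrelevant.

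For $x>0$, introduce the sample functions

$$N(x)=\sum_{i=1}^n\mathbb 1(Y_i>x),\qquad P(x)=\int_x^\infty N(y)\,dy,\qquad L(x)=\int_x^\infty N(y)\frac{dy}y .$$

The ratio $L(x)/N(x)$ is the Hill estimator with threshold $x$. Put also

$$M(x)=\overline Y_n-\frac{2P(x)}n,\qquad D(x)=\frac1n\sum_{i=1}^n|Y_i-x|=x-M(x),\qquad \mathcal E(x)=\frac{P(x)}{D(x)}.$$

As observed by Jones [13], expectiles are the quantiles of a transformed distribution. For the sample, that distribution has survival function $\mathcal E/n$. Finally, define the remainders

$$R(x)=\mathcal E(x)M(x),\qquad Q(x)=\frac{R(x)}x-\int_x^\infty\frac{R(y)}{y^2}\,dy.$$

All these functions except $N$ are locally Lipschitz, and primes denote right derivatives. The following identities involve no probability.

**Proposition 2.** *Suppose the sample is not constant and $x_1>0$. For $0<t\le1$,*

$$kt\,x_t=P(x_t)+R(x_t),\qquad kt\,(1-\check g_t)=L(x_t)+Q(x_t). \tag{5}$$

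*For $0<c<1$, we have $k(x_1-cx_c)=\int_{x_1}^{x_c}(N-R')\,dx$. If this quantity is nonzero, then*

$$\check\gamma(c):=\frac{x_1\check g_1-c\,x_c\check g_c}{x_1-c\,x_c}=\frac{\int_{x_1}^{x_c}(L+Q)\,dx}{\int_{x_1}^{x_c}(N-R')\,dx}. \tag{6}$$

The sum of excesses $P$, which has infinite variance when $\gamma>1/2$, is absent from the leading integrands in (6). This dictates the weights used below.

## 3 Estimation of the tail index

### 3.1 Two-level expectHill estimators

For $\alpha\in\mathbb R$ and $0\le c<1$, define

$$\widetilde\gamma_{\tau_n}(c)=\frac{x_1g_1-c\,x_c\,g_c}{x_1-c\,x_c},\qquad \overline\gamma_{\tau_n}(\alpha,c)=\alpha\widehat\gamma_{\tau_n}+(1-\alpha)\widetilde\gamma_{\tau_n}(c), \tag{7}$$

where the terms multiplied by $c$ are omitted when $c=0$. The weights need no pilot estimate of $\gamma$. We also define a corrected sample expectile,

$$\widetilde\xi_{\tau_n}(c)=\widetilde\xi_{\tau_n}\left(\frac{1-\widetilde\gamma_{\tau_n}}{1-\widetilde\gamma_{\tau_n}(c)}\right)^{\widetilde\gamma_{\tau_n}(c)}. \tag{8}$$

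At $c=0$, (7) is the expectHill estimator of [5] and (8) is the ordinary sample expectile.

To describe the limits, let $W$ be a standard Brownian motion and set

$$I(s)=\int_0^sW(v)\frac{dv}v,\qquad H(s)=\gamma\,\frac{I(s)-W(s)}s.$$

The process $H$ is centered Gaussian with covariance $\gamma^2/\max(s,s')$. For $\gamma<1$ and $0\le c<1$, let $\nu_c$ be the probability measure on $[c,1]$ with density proportional to $t^{-\gamma}$. Let $\nu_1$ be the unit mass at $1$. Define

$$G_c=\int H(\kappa t)\,\nu_c(dt),\qquad b(c)=\int\left\{\frac{\lambda_1(\kappa t)^{-\rho}}{1-\rho}-\frac{\lambda_2\mu\gamma^2}{1-\gamma^2}(\kappa t)^\gamma\right\}\nu_c(dt),$$

$$\Lambda_{\alpha,c}=\alpha\left\{H(1)+\frac{\lambda_1}{1-\rho}\right\}+(1-\alpha)\{G_c+b(c)\}.$$

The number $b(0)$ is finite for all $\gamma<1$. The variable $G_0$ is used only when $\gamma<1/2$.

**Theorem 1.** *Assume $\mathcal B$. Let $c_n\in(0,1)$ satisfy $c_n\to c\in(0,1]$ and $(1-c_n)\sqrt k/\log k\to\infty$. Then, for any $\alpha\in\mathbb R$,*

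$$\sqrt k\left(\overline\gamma_{\tau_n}(\alpha,c_n)-\gamma,\ \frac{\widehat q_{\tau_n}}{q_{\tau_n}}-1,\ \frac{\widetilde\xi_{\tau_n}(c_n)}{\xi_{\tau_n}}-1\right)\xrightarrow{d}\left(\Lambda_{\alpha,c},\ \gamma W(1),\ \frac{\gamma I(\kappa)+G_c+b(c)-b(0)}\kappa\right),$$

*and the limit is a Gaussian vector. If $\gamma<1/2$, the convergence also holds with $c_n=c=0$.*

Any constant $c_n=c\in(0,1)$ is allowed. The last assertion is Theorem 3 of [5], with $\mathbb E|Y_-|^2<\infty$ weakened to $\mathbb E|Y_-|<\infty$. A positive $c$ enlarges the range of validity, and it also reduces the variance of the expectile-based estimators.

**Corollary 1.** *For $0<\gamma<1$, the variance $v(c)$ of $G_c$ is strictly decreasing in $c$, and $v(1)=\gamma^3/(1-\gamma)$. For $0<c<1$,*

$$v(c)=\frac{2\gamma^3}{(1-c^{1-\gamma})^2}\left[\frac{1-c^{1-2\gamma}}{1-2\gamma}-\frac{c^{1-2\gamma}-c^{1-\gamma}}\gamma\right],$$

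*where the first fraction in the bracket means $-\log c$ if $\gamma=1/2$. The third component of the limit in Theorem 1 has variance $\{2\gamma+v(c)\}/\kappa^2$. If $\gamma<1/2$, then*

$$v(1)<\operatorname{Var}(\Lambda_{\alpha,0})\quad\text{for every }\alpha\in\mathbb R.$$

**Remark 1.** At $\gamma=0.35$, the best weight $\alpha$ in the original family gives a variance of about $0.995\,\gamma^2$, whereas $v(1)\approx0.538\,\gamma^2$. The value $v(1)=\gamma^2/\kappa$ is the variance of the Hill estimator based on the roughly $\kappa k$ observations above $\widetilde\xi_{\tau_n}$. It therefore exceeds $\gamma^2$ when $\gamma>1/2$. These comparisons are made at a common level $\tau_n$. The bias changes with $c$, and we do not claim an ordering of mean squared errors.

**Remark 2.** For $c>0$, Theorem 1 remains true for a stationary ergodic sequence with marginal law as in $\mathcal B$, under one hypothesis. The process $Z_n$ of Lemma 1, with $m=k$, must converge as stated there for some $\eta>0$ and every $T$, with $W$ now any continuous centered Gaussian process. This is justified after the proof of the theorem. We do not verify the hypothesis for particular models; related approximations for mixing sequences are given in [6, 8].

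### 3.2 Inference for every positive tail index

Sample expectiles exist whether or not $Y$ is integrable, so (7) can be computed without knowing that $\gamma<1$. For $0<c<1$, let

$$V_i=\big(\min(Y_{n-i+1,n},x_c)-x_1\big)_+,\qquad \widehat\sigma_n^2=\sum_{i=1}^n\left\{\alpha\,\frac{\mathbb 1(i\le k)}{\lfloor k\rfloor}+(1-\alpha)\frac{V_i}{\sum_{l=1}^nV_l}\right\}^2.$$

The variable $V_i$ is the part of the $i$th largest loss that lies between the two expectiles.

**Theorem 2.** *Assume $\mathbb E|Y_-|<\infty$, condition $\mathcal C_2(\gamma,\rho,A)$ with any $\gamma>0$, and $\sqrt kA(n/k)\to0$. Assume also that $\sqrt k/q\to0$ if $\gamma<1$, and that $k=O(\sqrt n)$ if $\gamma\ge1$. Then, for fixed $c\in(0,1)$ and $\alpha\in\mathbb R$,*

$$\frac{\overline\gamma_{\tau_n}(\alpha,c)-\gamma}{\gamma\,\widehat\sigma_n}\xrightarrow{d}\mathcal N(0,1).$$

*For $\alpha\ne1$, the exact order in probability of $\widehat\sigma_n^{-2}$ is $k$ if $\gamma<1$, $k/\log k$ if $\gamma=1$, and $k^{1/\gamma}$ if $\gamma>1$. Moreover $\widetilde\gamma_{\tau_n}\to1$ in probability if $\gamma\ge1$, so the original expectHill estimators with $\alpha\ne1$ are inconsistent for $\gamma>1$.*

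Under these conditions the interval $\overline\gamma_{\tau_n}(\alpha,c)\,[1\pm z_{(1+\vartheta)/2}\,\widehat\sigma_n]$ has asymptotic coverage $\vartheta$, where $z_p$ is the standard normal $p$-quantile. The same formula serves in all three regimes.

### 3.3 Nonrandom weights

We now examine whether constants could replace the random weights in (7). Fix levels $0<t_1<\dots<t_J\le1$ and a vector $w\in\mathbb R^J\setminus\{0\}$. With $w_0=1-\sum_{j=1}^Jw_j$, consider

$$\gamma_n^w=w_0\widehat\gamma_{\tau_n}+\sum_{j=1}^Jw_j\,g_{t_j}.$$

The original expectHill estimators with $\alpha\ne1$ correspond to $J=1$, $t_1=1$ and $w_1=1-\alpha$. Define

$$\pi_i=\sum_{j=1}^Jw_j\,t_j^{-i(1-\gamma)},\qquad r=\min\{i\ge1:\pi_i\ne0\}.$$

Invertibility of the Vandermonde matrix gives $r\le J$. Put

$$C=(1-\gamma)\,\kappa^{r\gamma}\,\pi_r\,\frac{(-1)^{r-1}}r\binom{r\gamma}{r-1},$$

$$\mathcal Z=w_0\left\{H(1)+\frac{\lambda_1}{1-\rho}\right\}+\sum_{j=1}^Jw_j\,(1-t_j^{\gamma-1})\{G_{t_j}+b(t_j)\}.$$

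For $1/2<\gamma<1$, let $S$ be independent of $W$ and have the centered, totally right-skewed stable law of index $1/\gamma$ given by

$$\log\mathbb E\,e^{\mathrm i\theta S}=\int_0^\infty\big(e^{\mathrm i\theta v^{-\gamma}}-1-\mathrm i\theta v^{-\gamma}\big)\,dv. \tag{9}$$

**Theorem 3.** *Assume $\mathcal B$ with $1/2\le\gamma<1$.*

*(i) If $r(1-\gamma)>1/2$, then $\sqrt k(\gamma_n^w-\gamma)\xrightarrow{d}\mathcal Z$.*

*(ii) If $r(1-\gamma)<1/2$, then $C\ne0$ and $k^{r(1-\gamma)}(\gamma_n^w-\gamma)\xrightarrow{d}CS^r$.*

*(iii) If $r(1-\gamma)=1/2$ and $r\ge2$, then $C\ne0$ and $\sqrt k(\gamma_n^w-\gamma)\xrightarrow{d}\mathcal Z+CS^r$.*

*(iv) If $r=1$ and $\gamma=1/2$, then $\sqrt{k/\log k}\,(\gamma_n^w-\gamma)\xrightarrow{d}\mathcal N(0,\pi_1^2/4)$.*

*Consequently, there is a vector $w\ne0$ for which $\sqrt k(\gamma_n^w-\gamma)$ has a Gaussian limit if and only if $\gamma<1-1/(2J)$. A given $w\ne0$ has this property for at most $J-1$ values of $\gamma\in[1/2,1)$.*

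**Remark 3.** Taking $J=1$ shows that the condition $\gamma<1/2$ of [5] is sharp for the estimators considered there, unless $\alpha=1$. For $1/2<\gamma<1$,

$$k^{1-\gamma}\big(\overline\gamma_{\tau_n}(\alpha,0)-\gamma\big)\xrightarrow{d}(1-\alpha)(1-\gamma)\kappa^\gamma S.$$

A change of estimator is thus necessary in Theorem 1. No fixed number of levels covers all $\gamma<1$ with constant weights, even if $\gamma$ is used to choose them. Two levels with the weights in (7) do.

## 4 Estimation of extreme expectiles and Expected Shortfall

Let $\tau_n'<1$ be such that $n(1-\tau_n')$ is bounded, and set $d_n=(1-\tau_n)/(1-\tau_n')$. The targets are $\xi_{\tau_n'}$ and the values at $\tau_n'$ of

$$\mathrm{XES}_\tau=\frac1{1-\tau}\int_\tau^1\xi_t\,dt,\qquad \mathrm{QES}_\tau=\frac1{1-\tau}\int_\tau^1q_t\,dt.$$

We insert our estimators into the extrapolation scheme of [5]. With $\overline\gamma=\overline\gamma_{\tau_n}(\alpha,c_n)$, let

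$$\xi^\star=d_n^{\,\overline\gamma}\,\widetilde\xi_{\tau_n}(c_n),\qquad \mathrm{XES}^\star=\frac{\xi^\star}{1-\overline\gamma},\qquad \mathrm{QES}^\star=(\overline\gamma^{\,-1}-1)^{\overline\gamma}\,\mathrm{XES}^\star.$$

**Theorem 4.** *Suppose the conditions of Theorem 1 hold, with $\rho<0$ and $\sqrt k/\log d_n\to\infty$. Then each of*

$$\frac{\sqrt k}{\log d_n}\left(\frac{\xi^\star}{\xi_{\tau_n'}}-1\right),\qquad\frac{\sqrt k}{\log d_n}\left(\frac{\mathrm{XES}^\star}{\mathrm{XES}_{\tau_n'}}-1\right),\qquad\frac{\sqrt k}{\log d_n}\left(\frac{\mathrm{QES}^\star}{\mathrm{QES}_{\tau_n'}}-1\right)$$

*converges in distribution to $\Lambda_{\alpha,c}$.*

For $c>0$ this gives counterparts of Theorems 5–7 of [5] on the whole range $0<\gamma<1$. When $\alpha=0$, the three estimators are functions of tail sample expectiles alone.

## Supplementary Material

### A Auxiliary results

**Proof of Proposition 2.** The first-order condition for (1) reads $\mathcal E(x_t)=kt$. Since

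$$\mathcal E(x)=\frac{nP(x)}{P(x)+\sum_i(x-Y_i)_+},$$

the function $\mathcal E$ is continuous and nonincreasing. It is strictly decreasing between $Y_{1,n}$ and $Y_{n,n}$, and zero beyond $Y_{n,n}$. From $x=D+M$ we get $x\mathcal E=P+R$, which gives the first identity in (5).

Let $\mathcal G(x)=\int_x^\infty\mathcal E(y)\,dy/y$. Fubini's theorem gives $kt\check g_t=\mathcal G(x_t)$. Integration by parts gives $\int_x^\infty P(y)y^{-2}dy=P(x)/x-L(x)$, so

$$\mathcal G(x)=\frac{P(x)}x-L(x)+\int_x^\infty\frac{R(y)}{y^2}\,dy=\mathcal E(x)-L(x)-Q(x).$$

This proves the second identity in (5). Finally, $(x\mathcal E)'=-(N-R')$ and $(x\mathcal G)'=\mathcal G-\mathcal E=-(L+Q)$. Integrating both from $x_1$ to $x_c$ proves the remaining assertions. ∎

We shall also use the relations

$$D'=1-\frac{2N}n,\qquad\mathcal E'=-\frac{N+\mathcal ED'}D,\qquad R'=\mathcal E'M+\frac{2\mathcal EN}n. \tag{S1}$$

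Let $\Phi(x)=(1-\gamma)P(x)-xL(x)$. Differentiation and (5) give, respectively,

$$\Phi(x)=\int_x^\infty(L-\gamma N)\,dy,\qquad kx_1(\check g_1-\gamma)=\Phi(x_1)+(1-\gamma)R(x_1)-x_1Q(x_1). \tag{S2}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and $\Pi(v)=\#\{i:\Gamma_i<v\}$. All our statistics are symmetric in the data. We may therefore assume, as in LePage *et al.* [14], that

$$Y_{n-i+1,n}=U(\Gamma_{n+1}/\Gamma_i),\qquad1\le i\le n.$$

"Locally uniformly" means uniformly on compact subsets of $(0,\infty)$.

The next two lemmas are versions of classical facts: see [7, Section 5.1] for the tail empirical process, Rényi [16] for mixing limit theorems, and Csörgő and Mason [3] for sums of extreme values. We prove them in the joint form needed here. In both, $\mathcal C_2(\gamma,\rho,A)$ holds with any $\gamma>0$, and

$$m\to\infty,\qquad m/n\to0,\qquad\sqrt mA(n/m)\to\lambda\in\mathbb R,\qquad u=U(n/m).$$

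**Lemma 1.** *Let $Z_n(s)=\{N(us^{-\gamma})-ms\}/\sqrt m$. For every $T>0$ and $0<\eta<1/2$,*

$$Z_n(s)\ \text{ converges weakly to }\ W(s)+\lambda s\,\frac{s^{-\rho}-1}{\gamma\rho}$$

*in the norm $\|f\|_\eta=\sup_{0<s\le T}s^{-\eta}|f(s)|$. The convergence holds jointly with any fixed real random variable $X$ that is a function of $(\Gamma_i)$, and in the limit $W$ is independent of $X$.*

**Proof.** For $z<1$ and large $t$, we have $\overline F(U(t))\le1/t\le\overline F(z^\gamma U(t))$. Letting $z\uparrow1$ in the uniform expansion (3) gives first $t\overline F(U(t))\to1$, and then $t\overline F(U(t))=1+o(A(t))$.

Put $\theta_n(s)=\Gamma_{n+1}\overline F(us^{-\gamma})/m$. By (3) and $\sqrt m(\Gamma_{n+1}/n-1)=o_{\mathbb P}(1)$,

$$\Big\|\sqrt m\{\theta_n(s)-s\}-\lambda s\,\frac{s^{-\rho}-1}{\gamma\rho}\Big\|_{\eta'}=o_{\mathbb P}(1)\quad\text{for every }\eta'\in(0,1). \tag{S3}$$

Let $W_m(s)=\{\Pi(ms)-ms\}/\sqrt m$. Since $N(x)=\Pi(\Gamma_{n+1}\overline F(x))$,

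$$Z_n(s)=W_m(\theta_n(s))+\sqrt m\{\theta_n(s)-s\}.$$

By Donsker's theorem, $W_m$ converges weakly to $W$ in the uniform norm on bounded intervals. Suppose $X$ depends only on $\Pi$ restricted to $[0,a]$. Then $W_m(\cdot+a/m)-W_m(a/m)$ is independent of $X$ and differs uniformly from $W_m$ by $o_{\mathbb P}(1)$. So the convergence is joint with $X$, with an independent limit. A general $X$ is a limit in probability of such variables, and the same conclusion follows.

It remains to control small $s$. Fix $\beta\in(\eta,1/2)$. Doob's inequality on dyadic intervals gives

$$\mathbb E\sup_{0<s\le a}s^{-2\beta}W_m(s)^2\le C_\beta\,a^{1-2\beta},$$

and the same bound holds for $W$. By (S3), there is a constant $C'$ such that $\theta_n(s)\le C's^{\eta/\beta}$ on $(0,T]$ with probability tending to one. Hence $\sup_{s\le a}s^{-\eta}|W_m(\theta_n(s))|$ tends to zero in probability as $n\to\infty$ and then $a\downarrow0$. On $[a,T]$, asymptotic equicontinuity gives $W_m\circ\theta_n-W_m=o_{\mathbb P}(1)$ uniformly. Together with (S3), this proves the lemma. ∎

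Define $I_n(s)=\int_0^sZ_n(v)\,dv/v$ and $H_n(s)=\gamma\{I_n(s)-Z_n(s)\}/s$. At $x=us^{-\gamma}$ we have exactly

$$N=ms+\sqrt m\,Z_n(s),\qquad L=\gamma ms+\gamma\sqrt m\,I_n(s),\qquad L-\gamma N=\sqrt m\,sH_n(s). \tag{S4}$$

By Lemma 1, jointly with $Z_n$ and locally uniformly,

$$I_n(s)\xrightarrow{d}I(s)+\frac{\lambda s}\gamma\left\{\frac{s^{-\rho}-1}\rho+\frac{s^{-\rho}}{1-\rho}\right\},\qquad H_n(s)\xrightarrow{d}H(s)+\frac{\lambda s^{-\rho}}{1-\rho}. \tag{S5}$$

Take $m=k$ and write $\widehat q_{\tau_n}=q\,\widehat s^{\,-\gamma}$. We have $N(\widehat q_{\tau_n})\le\lfloor k\rfloor<N(x)$ for $x<\widehat q_{\tau_n}$. By (S4) and asymptotic equicontinuity, $\sqrt k(\widehat s-1)=-Z_n(1)+o_{\mathbb P}(1)$. Since $\widehat\gamma_{\tau_n}=L(\widehat q_{\tau_n})/\lfloor k\rfloor$, it follows for every $\gamma>0$ that

$$\sqrt k\,(\widehat q_{\tau_n}/q-1)=\gamma Z_n(1)+o_{\mathbb P}(1),\qquad\sqrt k\,(\widehat\gamma_{\tau_n}-\gamma)=H_n(1)+o_{\mathbb P}(1). \tag{S6}$$

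**Lemma 2.** *(i) Suppose $\gamma<1$, and let $\Delta_n=P(u)/(mu)-1/\kappa$. Then $\Delta_n=o_{\mathbb P}(1)$. If $\gamma=1/2$, then $\sqrt{m/\log m}\,\Delta_n\xrightarrow{d}\mathcal N(0,1)$. If $\gamma>1/2$, then $m^{1-\gamma}\Delta_n$ converges in probability to a function $S$ of $(\Gamma_i)$ with law (9).*

*(ii) If $\gamma=1$, then $P(u)/(um\log m)\to1$ in probability. If $\gamma>1$, then $P(u)/(um^\gamma)\to\sum_{i\ge1}\Gamma_i^{-\gamma}$ in probability.*

*(iii) In all cases, $\log(Y_{n,n}/u)=O_{\mathbb P}(\log m)$.*

**Proof.** Let $m'=m\Gamma_{n+1}/n=m+o_{\mathbb P}(\sqrt m)$. Only indices with $\Gamma_i<m'$ contribute to $P(u)$. Apply (2) with $t=n/m$ and $z=m'/\Gamma_i$. The case $i=1$ gives (iii). Summing over $i$ and using $\Gamma_i/i\to1$ almost surely, we get, for small $\delta>0$,

$$\frac{P(u)}u=(m')^\gamma\sum_{\Gamma_i<m'}\Gamma_i^{-\gamma}-\Pi(m')+O_{\mathbb P}\big(m^{\max(1,\gamma+\delta)-1/2}\big).$$

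Here $\Pi(m')=m+O_{\mathbb P}(\sqrt m)$. Part (ii) follows, since the sum is equivalent to $\log m$ if $\gamma=1$ and converges if $\gamma>1$.

For $\gamma<1$, put $S(a)=\sum_{\Gamma_i<a}\Gamma_i^{-\gamma}-a^{1-\gamma}/(1-\gamma)$. For $a\ge1$, $S(a)-S(1)$ is a compensated Poisson integral, with jumps bounded by one and variance $\int_1^av^{-2\gamma}dv$. Doob's inequality on $[m/2,2m]$ gives $m^\gamma\{S(m')-S(m)\}=O_{\mathbb P}(\sqrt m)$. Therefore

$$\Delta_n=\{1+o_{\mathbb P}(1)\}\,m^{\gamma-1}S(m)+O_{\mathbb P}(m^{-1/2}).$$

The variance formula shows that $\Delta_n=o_{\mathbb P}(1)$. If $\gamma=1/2$, the variance is $\log m\to\infty$ and the jumps are bounded, so $S(m)/\sqrt{\log m}\xrightarrow{d}\mathcal N(0,1)$. If $\gamma>1/2$, the martingale $S(a)-S(1)$ is bounded in $L^2$, so $S(m)$ converges almost surely. The exponential formula for Poisson integrals identifies the law of the limit as (9). ∎

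**Lemma 3.** *Suppose the sample is not constant, $j=\lfloor kt\rfloor\ge1$, $x_t>0$, and $yD'(y)/D(y)\ge1/2$ for all $y\ge x_t$. Then*

$$|g_t-\check g_t|\le\frac2j\left\{1+\log\frac{Y_{n,n}}{x_t}\right\}.$$

**Proof.** Let $a=kt$ and $f(v)=\log\widetilde\xi_{1-v/n}$, which is nonincreasing on $[0,a]$. Then

$$g_t-\check g_t=\left[\frac1j\sum_{i=0}^{j-1}f(i)-\frac1j\int_0^jf\right]+\left[\frac1j\int_0^jf-\frac1a\int_0^af\right]-[f(j)-f(a)].$$

Each of the first two brackets lies between $0$ and $\{f(0)-f(a)\}/j$. Since $\mathcal E=P/D$ and $P$ is nonincreasing,

$$\frac1j\ge\log\frac aj\ge\log\frac{D(e^{f(j)})}{D(e^{f(a)})}\ge\frac{f(j)-f(a)}2.$$

This bounds the third bracket. ∎

By (S1), the condition on $D$ holds with probability tending to one as soon as $N(x_t)/n$ and $\sup_{y\ge x_t}|M(y)|/x_t$ are $o_{\mathbb P}(1)$.

**Lemma 4.** *Assume $\mathcal B$. At $x=qs^{-\gamma}$, in probability and locally uniformly in $s$,*

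$$\frac{\mathcal E}k\to\frac s\kappa,\qquad\frac{q\mathcal E'}k\to-\frac{s^{1+\gamma}}{1-\gamma},$$

$$\frac Rk\to\frac{\mu s}\kappa,\qquad\frac{qR'}k\to-\frac{\mu s^{1+\gamma}}{1-\gamma},\qquad\frac{qQ}k\to\frac{\mu s^{1+\gamma}}{\kappa(1+\gamma)}.$$

*Moreover, uniformly for $t\in(0,1]$ bounded away from zero, $s_t:=(x_t/q)^{-1/\gamma}\to\kappa t$ in probability and $g_t-\check g_t=O_{\mathbb P}(\log k/k)$.*

**Proof.** Take $m=k$. Since $P(x)=P(q)-\int_q^xN$, Lemma 2(i) and (S4) give $P(x)/(kq)\to s^{1-\gamma}/\kappa$.

As $\gamma<1$, we have $kq/n=U(n/k)/(n/k)\to0$. The law of large numbers then gives $\sup_{y\ge x}|M(y)-\mu|=o_{\mathbb P}(1)$. In particular $D(x)/x\to1$. The first four limits now follow from the definitions and (S1), using $1+1/\kappa=1/(1-\gamma)$.

Next, $R/k$ is uniformly $O_{\mathbb P}(1)$ on $[x,\infty)$, because $\mathcal E$ is nonincreasing. Truncating the integral at a large multiple of $q$, we obtain

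$$\frac qk\int_x^\infty\frac{R(y)}{y^2}\,dy\to\frac\mu\kappa\int_{s^{-\gamma}}^\infty y^{-2-1/\gamma}\,dy=\frac{\mu\gamma\,s^{1+\gamma}}{\kappa(1+\gamma)}.$$

This gives the limit for $Q$. The convergence of $s_t$ follows from $\mathcal E(x_t)=kt$ and monotonicity. Lemmas 2(iii) and 3 give the last assertion. ∎

### B Proofs of the main results

**Proof of Theorem 1.** We use Lemma 1 with $m=k$ and $\lambda=\lambda_1$.

*Step 1: the integral estimator for $c>0$.* By (6),

$$\check\gamma(c_n)-\gamma=\frac{\int_{x_1}^{x_{c_n}}(L-\gamma N+Q+\gamma R')\,dx}{\int_{x_1}^{x_{c_n}}(N-R')\,dx}. \tag{S7}$$

Let $\ell=\lambda_2\mu\gamma^2/(1-\gamma^2)$. At $x=qs^{-\gamma}$, (S4) and Lemma 4 give, locally uniformly,

$$L-\gamma N+Q+\gamma R'=\sqrt k\,s\{H_n(s)-\ell s^\gamma+o_{\mathbb P}(1)\},\qquad N-R'=ks\{1+o_{\mathbb P}(1)\}.$$

The denominator in (S7) is thus positive with probability tending to one. A change of variables yields

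$$\sqrt k\{\check\gamma(c_n)-\gamma\}=\frac{\int_{s_{c_n}}^{s_1}\{H_n(s)-\ell s^\gamma\}s^{-\gamma}\,ds}{\int_{s_{c_n}}^{s_1}s^{-\gamma}\,ds}+o_{\mathbb P}(1). \tag{S8}$$

Consider the map $(h,a,a')\mapsto\int_a^{a'}h(s)s^{-\gamma}ds\big/\int_a^{a'}s^{-\gamma}ds$, extended by $h(a)$ when $a=a'$. It is continuous for locally uniform convergence at every point where $h$ is continuous and $0<a\le a'$. Since $(s_{c_n},s_1)\to(\kappa c,\kappa)$, (S5) shows that (S8) converges in distribution to $G_c+b(c)$. This includes $c=1$.

*Step 2: discretization.* By Proposition 2 and $\mathcal E(x_t)=kt$,

$$\frac{x_1-c_nx_{c_n}}{q(1-c_n)}=\frac{\int_{x_1}^{x_{c_n}}(N-R')\,dx}{\int_{x_1}^{x_{c_n}}(-q\mathcal E')\,dx}.$$

The ratio of the integrands tends to $(1-\gamma)s^{-\gamma}$, so the left side is bounded away from zero in probability. Lemma 4 gives

$$\widetilde\gamma_{\tau_n}(c_n)-\check\gamma(c_n)=O_{\mathbb P}\left(\frac{\log k}{k(1-c_n)}\right)=o_{\mathbb P}(k^{-1/2}).$$

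*Step 3: the case $c_n=0$ and $\gamma<1/2$.* By (S2), (S4) and Lemma 4,

$$\sqrt k(g_1-\gamma)=\gamma s_1^\gamma\int_0^{s_1}H_n(s)s^{-\gamma}\,ds-\frac{\lambda_2\mu\gamma^2\kappa^\gamma}{1+\gamma}+o_{\mathbb P}(1).$$

Choose $\eta\in(\gamma,1/2)$ and $T>\kappa$. Then $|H_n(s)|\le\gamma(1+1/\eta)\|Z_n\|_\eta\,s^{\eta-1}$ on $(0,T]$, so the integral is a continuous functional of $(Z_n,s_1)$. Since $\gamma\kappa=1-\gamma$, the limit is $G_0+b(0)$.

*Step 4: the corrected expectile.* By (5), (S4) and Lemma 4,

$$1-g_1=\gamma s_1+k^{-1/2}\left\{\gamma I_n(\kappa)+\frac{\lambda_2\mu\kappa^\gamma}{1+\gamma}+o_{\mathbb P}(1)\right\}.$$

Set $\zeta_n=x_1\{(1-g_1)/(1-\gamma)\}^\gamma$. Because $x_1=qs_1^{-\gamma}$, the leading powers of $s_1$ cancel, whatever the rate at which $s_1$ converges. We obtain

$$\sqrt k\,\log\frac{\kappa^\gamma\zeta_n}q=\frac\gamma\kappa I_n(\kappa)+\frac{\lambda_2\mu\gamma\kappa^\gamma}{1-\gamma^2}+o_{\mathbb P}(1).$$

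Subtract $\sqrt k\log(\kappa^\gamma\xi_{\tau_n}/q)$, whose limit is given by (4), and use (S5). This shows that

$$\sqrt k\,\log\frac{\zeta_n}{\xi_{\tau_n}}\xrightarrow{d}\frac\gamma\kappa I(\kappa)-\frac{\lambda_1\gamma\kappa^{-\rho}}{(1-\rho)(1-\gamma-\rho)}+\frac{\lambda_2\mu\gamma^3\kappa^\gamma}{1-\gamma^2}=\frac{\gamma I(\kappa)-b(0)}\kappa.$$

The derivative of $y\mapsto y\log\{(1-g_1)/(1-y)\}$ tends to $1/\kappa$ as $(y,g_1)\to(\gamma,\gamma)$. By the mean value theorem,

$$\sqrt k\,\log\frac{\widetilde\xi_{\tau_n}(c_n)}{\zeta_n}=\frac{\sqrt k\{\widetilde\gamma_{\tau_n}(c_n)-\gamma\}}\kappa+o_{\mathbb P}(1).$$

Adding the last two displays gives the third component.

All the representations above, and those in (S6), involve the same process $Z_n$. The convergence is therefore joint. ∎

*Justification of Remark 2.* For $c>0$, independence was used only to obtain the convergence of $Z_n$ and the three facts

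$$\overline Y_n\to\mu,\qquad P(q)/(kq)\to1/\kappa,\qquad\log(Y_{n,n}/q)=O_{\mathbb P}(\log k).$$

The first follows from ergodicity. For the second, (S4) controls $\int_q^{qy}N$ for fixed $y$. Karamata's theorem gives $\mathbb E\,P(qy)/(kq)\to y^{1-1/\gamma}/\kappa$, which is small for large $y$, and Markov's inequality concludes. The third follows from $\widehat q_{\tau_n}\le Y_{n,n}\le q+P(q)$.

**Proof of Corollary 1.** Since $I(s)=\int_0^s\log(s/v)\,dW(v)$, we have for $s\le s'$

$$\operatorname{Cov}(I(s),W(s'))=s,\qquad\operatorname{Cov}(W(s),I(s'))=s+s\log\frac{s'}s,$$

$$\operatorname{Cov}(I(s),I(s'))=2s+s\log\frac{s'}s.$$

These give the stated covariance of $H$, and hence

$$v(c)=\frac{\gamma^2}\kappa\iint\frac{\nu_c(dt)\,\nu_c(dt')}{\max(t,t')}.$$

Integration yields the explicit formulas. The quantile function of $\nu_c$ is $p\mapsto\{p+(1-p)c^{1-\gamma}\}^{1/(1-\gamma)}$. It is strictly increasing in $c$ for $p<1$, so $v$ is strictly decreasing.

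We also have $\operatorname{Var}I(\kappa)=2\kappa$, and $\operatorname{Cov}(H(s),I(\kappa))=\gamma$ for $s\le\kappa$. Thus

$$\operatorname{Var}\{\gamma I(\kappa)+G_c\}=2\gamma^2\kappa+2\gamma^2+v(c)=2\gamma+v(c).$$

Now let $\gamma<1/2$, so that $\kappa>1$, and put $B=\alpha H(1)+(1-\alpha)G_0-H(\kappa)$. This variable is uncorrelated with $H(\kappa)$, so $\operatorname{Var}(\Lambda_{\alpha,0})=v(1)+\operatorname{Var}(B)$. For $1<s<\kappa$,

$$\gamma^{-2}\operatorname{Cov}(B,H(s))=\frac\alpha s+(1-\alpha)\left\{\frac{(\kappa/s)^\gamma}{1-\gamma}-1\right\}-\frac1\kappa.$$

The functions $1$, $s^{-1}$ and $s^{-\gamma}$ are linearly independent, so this expression is not identically zero. Hence $\operatorname{Var}(B)>0$. ∎

**Proof of Theorem 2.** The case $\alpha=1$ follows from (S5) and (S6), so assume $\alpha\ne1$. Since $V_i=\int_{x_1}^{x_c}\mathbb 1\{N(x)\ge i\}\,dx$, we have, with integrals over $[x_1,x_c]$,

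$$\sum_iV_i=\int N,\qquad\sum_{i\le k}V_i=\int\min(N,\lfloor k\rfloor),\qquad\sum_iV_i^2=\iint\min\{N(x),N(y)\}\,dx\,dy. \tag{S9}$$

For a nondegenerate compact interval $\mathcal I\subset(0,\infty)$, put

$$\varsigma^2(\mathcal I)=\frac{\iint_{\mathcal I^2}(ss')^{-\gamma}\{\max(s,s')\}^{-1}\,ds\,ds'}{\left(\int_{\mathcal I}s^{-\gamma}\,ds\right)^2}.$$

Then $\gamma^2\varsigma^2(\mathcal I)$ is the variance of the average of $H$ over $\mathcal I$ with weight $s^{-\gamma}$.

*The case $\gamma<1$.* Let $\mathcal I=[\kappa c,\kappa]$. By (S4), (S9) and Lemma 4, in probability,

$$k\widehat\sigma_n^2\to\alpha^2+2\alpha(1-\alpha)\int\frac{\nu_c(dt)}{\max(1,\kappa t)}+(1-\alpha)^2\varsigma^2(\mathcal I)=\gamma^{-2}\operatorname{Var}(\Lambda_{\alpha,c}).$$

This limit is positive, because $\Lambda_{\alpha,c}$ has covariance $\gamma^2/\max(1,\kappa)$ with $H(\max(1,\kappa))$. Theorem 1 with $\lambda_1=\lambda_2=0$ concludes this case.

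*The case $\gamma\ge1$: choice of scale.* Define $m$ and $X$ by

$$m\log m=k,\quad X=1\quad\text{if }\gamma=1;\qquad\quad m^\gamma=k,\quad X=\sum_{i\ge1}\Gamma_i^{-\gamma}\quad\text{if }\gamma>1.$$

Then $0<X<\infty$ almost surely, $m\to\infty$ and $m/k\to0$. Potter's bounds give, for large $n$,

$$\sqrt m\,|A(n/m)|\le2(m/k)^{1/4}\sqrt k\,|A(n/k)|\to0.$$

Lemmas 1 and 2 therefore apply with this $m$, with $u=U(n/m)$ and $\lambda=0$. They give $P(u)/(ku)\to X$ in probability and, locally uniformly, $P(us^{-\gamma})-P(u)=O_{\mathbb P}(mu)=o_{\mathbb P}(ku)$.

*Remainders.* Let $M^*=\sup_{y>0}|M(y)|\le3n^{-1}\sum_i|Y_i|$. Split $|Y_i|$ into its negative part, its positive part truncated at $u$, and its excess over $u$. Markov's inequality for the first two parts gives

$$\frac{M^*}u=O_{\mathbb P}\left(\frac1u\Big\{1+\int_0^u\overline F(y)\,dy\Big\}+\frac kn\right).$$

By Karamata's theorem, the first term is regularly varying in $u$ with index $-1/\gamma$. It is thus $O((m/n)^{1-\varepsilon})$ for every $\varepsilon\in(0,1)$. Since $m/n\le k/n=O(1/k)$, the choice $\varepsilon<1/(2\gamma)$ yields

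$$kM^*/u=O_{\mathbb P}(k^\varepsilon)=o_{\mathbb P}(\sqrt m).$$

In particular $M^*/u=o_{\mathbb P}(1)$. Therefore $\mathcal E(us^{-\gamma})/k\to Xs^\gamma$ locally uniformly, and by monotonicity

$$(x_t/u)^{-1/\gamma}\to(t/X)^{1/\gamma}\quad\text{in probability, for }t\in\{c,1\}.$$

By (S1), $\mathcal E'=O_{\mathbb P}(k/u)$ uniformly on $[x_1,x_c]$. Also $|Q(x)|\le2\mathcal E(x)M^*/x$. Hence, uniformly on this interval,

$$|R'|+|Q|=O_{\mathbb P}(kM^*/u+km/n)=o_{\mathbb P}(\sqrt m).$$

It follows that $k(x_1-cx_c)=\int(N-R')$ has exact order $mu$ in probability. Lemmas 2(iii) and 3 give $g_t-\check g_t=O_{\mathbb P}(\log m/k)$ for $t\in\{c,1\}$. Consequently

$$\widetilde\gamma_{\tau_n}(c)-\check\gamma(c)=O_{\mathbb P}(\log m/m)=o_{\mathbb P}(m^{-1/2}).$$

*The limit.* Let $\mathcal I_X=[(c/X)^{1/\gamma},X^{-1/\gamma}]$. By (S6), $\sqrt m(\widehat\gamma_{\tau_n}-\gamma)=o_{\mathbb P}(1)$. The first summand in the definition of $\widehat\sigma_n$ has Euclidean norm $O(k^{-1/2})=o(m^{-1/2})$, so it is negligible too. Now (S4), the algebraic identity (S7), (S9) and the joint convergence in Lemma 1 give

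$$\Big(\sqrt m\{\overline\gamma_{\tau_n}(\alpha,c)-\gamma\},\ \sqrt m\,\widehat\sigma_n\Big)\xrightarrow{d}\left((1-\alpha)\frac{\int_{\mathcal I_X}H(s)s^{-\gamma}\,ds}{\int_{\mathcal I_X}s^{-\gamma}\,ds},\ |1-\alpha|\,\varsigma(\mathcal I_X)\right),$$

with $H$ independent of $X$. Conditionally on $X$, the ratio of the two limits is $\mathcal N(0,\gamma^2)$. This proves the studentized convergence. The second limit is almost surely positive and finite, which gives the stated orders.

Finally, (5) gives $1-\check g_1=O_{\mathbb P}(m/k)$, so $\widetilde\gamma_{\tau_n}\to1$ in probability. ∎

**Proof of Theorem 3.** Take $m=k$, fix $t\in(0,1]$, and put

$$\omega_t=\frac{\check g_t-\gamma}{1-\gamma},\qquad\epsilon_n=\frac{\kappa^\gamma x_1\omega_1}q.$$

We show that the non-Gaussian parts of all the $g_t$ are functions of the single variable $\epsilon_n$.

*Step 1: the size of $\epsilon_n$.* By (S4), $\Phi'=O_{\mathbb P}(\sqrt k)$ uniformly between $q$ and $x_1$, and

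$$\Phi(q)=(1-\gamma)kq\,\Delta_n+O_{\mathbb P}(q\sqrt k).$$

By Lemma 4, $R(x_1)$ and $x_1Q(x_1)$ are $O_{\mathbb P}(k)$, and $k=O(q\sqrt k)$ under $\mathcal B$. Hence (S2) gives

$$\epsilon_n=\kappa^\gamma\Delta_n+O_{\mathbb P}(k^{-1/2}). \tag{S10}$$

*Step 2: an equation for $\omega_t$.* By (5), (S4) and Lemma 4,

$$s_t=\kappa t(1-\omega_t)+O_{\mathbb P}(k^{-1/2}).$$

Thus $\omega_t=o_{\mathbb P}(1)$, and

$$t\,x_t=q\kappa^{-\gamma}t^{1-\gamma}(1-\omega_t)^{-\gamma}\{1+O_{\mathbb P}(k^{-1/2})\}.$$

For $t<1$, the definition of $\check\gamma(t)$ is equivalent to

$$t\,x_t\,\omega_t=x_1\omega_1-(x_1-t\,x_t)\,\frac{\check\gamma(t)-\gamma}{1-\gamma}.$$

Multiply by $\kappa^\gamma t^{\gamma-1}/q$ and use $\check\gamma(t)-\gamma=O_{\mathbb P}(k^{-1/2})$, which follows from (S8). We get

$$\omega_t(1-\omega_t)^{-\gamma}=t^{\gamma-1}\epsilon_n+(1-t^{\gamma-1})\,\frac{\check\gamma(t)-\gamma}{1-\gamma}+o_{\mathbb P}(k^{-1/2}). \tag{S11}$$

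This also holds for $t=1$, with the middle term read as zero here and below.

*Step 3: inversion.* Let $\phi$ be the analytic inverse near zero of $\omega\mapsto\omega(1-\omega)^{-\gamma}$. Lagrange inversion gives

$$\phi(z)=\sum_{i\ge1}a_iz^i,\qquad a_i=\frac{(-1)^{i-1}}i\binom{i\gamma}{i-1}.$$

In particular $a_1=1$, and $a_i\ne0$ whenever $i(1-\gamma)<2$. Applying $\phi$ to (S11) and using the mean value theorem,

$$g_t-\gamma=(1-\gamma)\,\phi(t^{\gamma-1}\epsilon_n)+(1-t^{\gamma-1})\{\check\gamma(t)-\gamma\}+o_{\mathbb P}(k^{-1/2}).$$

Sum over the levels. Since $\pi_1=\dots=\pi_{r-1}=0$,

$$\gamma_n^w-\gamma=\{(1-\gamma)a_r\pi_r+o_{\mathbb P}(1)\}\,\epsilon_n^r+k^{-1/2}\mathcal Z_n, \tag{S12}$$

where $\mathcal Z_n\xrightarrow{d}\mathcal Z$ by (S6) and (S8). For $\gamma>1/2$, Lemma 1 makes this convergence joint with $S$, with independent limits.

*Step 4: conclusion.* If $\gamma>1/2$, (S10) and Lemma 2 give $k^{1-\gamma}\epsilon_n\to\kappa^\gamma S$ in probability. If $\gamma=1/2$, they give $\sqrt{k/\log k}\,\epsilon_n\xrightarrow{d}\mathcal N(0,1)$. Comparing the two terms in (S12) proves (i)–(iv).

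In cases (ii) and (iv), $\sqrt k(\gamma_n^w-\gamma)$ is not tight. In case (iii), its limit has an infinite second moment. A Gaussian limit at rate $\sqrt k$ therefore occurs exactly in case (i).

We always have $r\le J$, and $r=J$ for any nonzero solution $w$ of the $J-1$ linear equations $\pi_1=\dots=\pi_{J-1}=0$. So case (i) is attainable exactly when $J(1-\gamma)>1/2$.

Finally, for $\gamma\ge1/2$, case (i) requires $\pi_1=0$. As a function of $\gamma$, $\pi_1$ is a nontrivial combination of $J$ distinct exponentials. By Rolle's theorem and induction on $J$, it has at most $J-1$ real zeros. ∎

**Proof of Theorem 4.** Since $\rho<0$, we have $\sup_{y\ge n/k}|A(y)|=O(|A(n/k)|)=O(k^{-1/2})$. Also $1/q_\tau\le1/q=O(k^{-1/2})$ for $\tau\ge\tau_n$. By (2) with $\delta<-\rho$, and by (4), uniformly in $\tau\in[\tau_n,1)$,

$$q_\tau=q\left(\frac{1-\tau_n}{1-\tau}\right)^\gamma\{1+O(k^{-1/2})\},\qquad\xi_\tau=\kappa^{-\gamma}q_\tau\{1+O(k^{-1/2})\}.$$

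Evaluate these at $\tau_n'$ and integrate them over $(\tau_n',1)$. Up to factors $1+O(k^{-1/2})$, the three targets equal

$$d_n^\gamma\,\xi_{\tau_n},\qquad\frac{d_n^\gamma\,\xi_{\tau_n}}{1-\gamma},\qquad\frac{\kappa^\gamma d_n^\gamma\,\xi_{\tau_n}}{1-\gamma}.$$

By Theorem 1, the logarithm of each ratio of estimator to target is therefore

$$(\overline\gamma-\gamma)\log d_n+O_{\mathbb P}(k^{-1/2}).$$

Since $d_n\to\infty$ and $\log d_n/\sqrt k\to0$, exponentiating gives the result. ∎
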